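# A complete graphical criterion for distribution generalization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the prediction of a response $Y$ from covariates $X$ when the test distribution arises from an unknown intervention in a causal model with hidden confounders. Distribution generalization holds if a predictor with the smallest worst-case risk can be determined from the training distribution. We decide this question for every acyclic causal graph on finitely valued variables. The intervention targets may be causes or effects of $Y$ and need not be observed at test time. They are set by an intervener with memory, who may react to observed variables, natural values and hidden confounders.

We prove that each such problem is equivalent to the identification of a single conditional causal effect, which is found from the graph in polynomial time. If this effect is identifiable, a convex program yields a minimax predictor for every convex loss. If it is not, generalization fails already for the squared loss with a vector-valued response. The same computation decides when the causal predictor is minimax. In particular, generalization can fail although the best predictor for every test distribution is identified, and it can hold although these predictors are not identified.

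## 1 Introduction

A predictor is often used under conditions that differ from those it was trained in. If the possible changes are described as interventions in a causal model, a natural goal is to minimize the largest risk that they can produce. The solution depends on the causal model. With hidden confounding, many causal models fit the same training distribution, and they may call for different solutions.

Christiansen et al. [2] formalized this difficulty as *distribution generalization* and studied two questions. When is the causal predictor minimax? When can a minimax predictor be identified from the training distribution? For an additive noise model, they gave sufficient conditions and impossibility results. They left open what can be gained from causal background knowledge, and what happens for convex losses other than the squared loss.

For causal effects, the corresponding identification problem has a complete solution. Given the graph, an algorithm either returns a formula or shows that none exists [8, 21]. A minimax predictor, however, is an equilibrium strategy in a game against the intervener, and this has two consequences. First, the worst intervention may make some covariates useless, so that unidentified parts of the model do not matter. Second, the worst intervention depends on the true model, and can thereby carry unidentified information from distant parts of the graph into the prediction problem.

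In this work we determine the exact reach of both effects. This answers the two questions above for arbitrary graphs.

### 1.1 Further related work

Rojas-Carulla et al. [17] prove that certain invariant regressions are minimax. Subbaswamy et al. [23] predict with identified interventional conditionals in graphs with hidden variables. Kühne et al. [11] study when regression on the stable blanket is worst-case optimal. These works give conditions under which particular predictors are optimal. Other guarantees rely on linear or additive structure, among observed or latent variables [5, 18, 22]. When the risk is only partially identified, one may also take the worst case over all compatible models [7, 10]. Our criterion says when one predictor is optimal in each of them.

Identification theory for stochastic policies and for interventions that use natural values is developed in [3, 19]. It concerns the distribution under a given intervention. Section 4.2 shows that identifying the best predictor under each given intervention is neither necessary nor sufficient for our problem.

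Our reduction of the graph builds on known ideas. Requisite observations in decision problems are treated in [13, 20], strategic relevance in [9], and information that several players can jointly ignore in [15]. The view of a minimax predictor as a Bayes rule against a least favourable distribution is classical [6]. Parity constructions along open paths are a standard tool for completeness results [4]. Giving each path its own copy of a variable follows [24], where the utility function can be chosen freely. Here the loss is fixed, and the two models of a counterexample must remain observationally equivalent. Meeting these two constraints is the main part of our proof.

### 1.2 Contribution and structure

Section 2 describes the setting. We then obtain three results.

1. An explicit minimax solution for every convex loss. It depends on the model only through one conditional causal effect (Proposition 3.2).
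2. A necessary and sufficient graphical condition for the causal predictor to be minimax (Theorem 3.3).
3. A necessary and sufficient condition for distribution generalization, decidable from the graph in polynomial time (Theorem 4.1 and Proposition 4.2).

Section 5 states the limits of these results. The proofs are in Appendix A.

## 2 Framework

### 2.1 Model

Let $G$ be a directed acyclic graph with observed nodes $V$ and with hidden nodes that have no parents. Fix a response $Y\in V$ and covariates $X\subseteq V\setminus\{Y\}$. The other observed variables are available only during training. Every node counts as its own ancestor.

A *model* $M$ gives each node a finite state space and a conditional distribution given its parents, called its mechanism. The law $P_M$ of $V$ is the *training distribution*. We assume that it is strictly positive. The mechanisms are otherwise unrestricted.

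### 2.2 Interventions

Let $T_1,\dots,T_m\in V\setminus\{Y\}$ be the *targets*, and write $T$ for their collection. As in [16], we split each target into two nodes. The *natural value* $T_j^\circ$ keeps the incoming edges and the mechanism. The *assigned value* $T_j$ keeps the outgoing edges. The resulting graph is $G_0$. During training, $T_j=T_j^\circ$. If a target is a covariate, the predictor sees its assigned value.

When choosing $T_j$, the intervener sees a set $C_j$ of nodes of $G_0$. Put $K_j=C_j\cup\{T_j\}$.

**Assumption 1 (An intervener with memory).** We have $K_j\subseteq C_{j+1}$ for $j<m$. No node of $C_j$ is a descendant in $G_0$ of a target $T_k$ with $k\ge j$.

An *intervention* $\pi$ is any collection of conditional distributions $\pi_j(t_j\mid c_j)$. It induces a law $P_{M,\pi}$ on the nodes of $G_0$. We write $P_{M,t}$ for the hard intervention $T=t$, and $P_{M,0}$ for the intervention that draws all targets independently and uniformly.

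The choice $C_j=\{T_1,\dots,T_{j-1}\}$ gives the hard interventions and their mixtures. These correspond to the confounding-removing interventions of [2]. Adding natural values gives the analogue of confounding-preserving interventions. Adding hidden nodes allows the confounding itself to change. For a single target, Assumption 1 only excludes cycles.

We call $\mathcal D=(G,X,Y,T,C_1,\dots,C_m)$ a *diagram*.

### 2.3 Distribution generalization

A *convex loss* is a function $\ell(y,a)$ that is continuous and convex in the prediction $a$, which ranges over a compact convex subset of a Euclidean space. For the *squared loss*, the states of $Y$ are points of some $\mathbb R^d$, predictions lie in their convex hull, and $\ell(y,a)=\|y-a\|^2$. The risk and the excess worst-case risk of a predictor $f$ are

$$
R_M(\pi,f)=E_{M,\pi}\,\ell(Y,f(X)),\qquad
\mathcal E_M(f)=\sup_\pi R_M(\pi,f)-\inf_g\sup_\pi R_M(\pi,g).
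$$

We call $f$ *minimax* if $\mathcal E_M(f)=0$. The first part of the next definition is that of [2].

**Definition 2.1 (Distribution generalization).** A training distribution $P$ *admits generalization* if for every $\varepsilon>0$ there is a predictor $f$ with $\mathcal E_M(f)\le\varepsilon$ for all $M$ with $P_M=P$. A diagram admits generalization for a family of losses if this holds for all finite state spaces, all training distributions and all losses in the family.

## 3 Minimax solutions and the causal predictor

We first determine which variables the predictor and the intervener need to look at.

A *walk* may repeat nodes. An interior position is a *collider* if both adjacent edges point into it. A walk is *$K$-open* if its interior positions in $K$ are exactly its colliders. For a graph $G'$ and sets of nodes $B,K$, define

$$
\partial_{G'}(B\mid K)=(B\cap K)\cup\{v\in K:\text{ a $K$-open walk in $G'$ joins $v$ to }B\setminus K\}.
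$$

This is the part of $K$ that is needed to predict $B$.

**Backward pass.** Suppose that the predictor uses the covariates $S\subseteq X$. Put $B_\infty=W_\infty=S\cup\{Y\}$ and call $\infty$ a *level*. For $j=m,\dots,1$, let $j^+$ be the smallest level above $j$ and put

$$
W_j=\partial_{G_0}(B_{j^+}\mid K_j).
$$

If $T_j\in W_j$, call $j$ and $T_j$ *active*, declare $j$ a level, and put $B_j=W_j\setminus\{T_j\}$. Otherwise put $B_j=\emptyset$. Let $G_S$ be $G_0$ with edges added from $B_j$ to $T_j$ for all $j$. An intervention is *reduced* if each $\pi_j$ depends on $C_j$ only through $B_j$.

**Iteration.** Start from $S_0=\emptyset$ and put

$$
S_{r+1}=\partial_{G_{S_r}}(\{Y\}\mid X). \tag{1}
$$

This sequence increases (Lemma A.1), so it is constant after at most $|X|$ steps. Unless stated otherwise, $S$ denotes its limit, and levels refer to this limit.

Take the moral graph of the ancestors of $X\cup\{Y\}$ in $G_S$, delete $X$, and let $\Gamma$ be the connected component of $Y$.

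**Definition 3.1 (Critical effect).** Let $j^*$ be the smallest level with $W_{j^*}\cap\Gamma\ne\emptyset$, and put

$$
O=B_{j^*}\cap X,\qquad Z=\bigcup_{\text{levels }j\ge j^*}W_j .
$$

The *critical effect* is the family of conditional laws $P_{M,t}(Z\mid O)$, indexed by $t$. It is *identifiable* if $Z$ contains no hidden node and, for all finite state spaces, $P_M$ determines this family.

The set $\Gamma$ consists of variables that the predictor cannot see but that remain informative about $Y$. The level $j^*$ is the first moment at which the intervener has a reason to use or to set such a variable. The set $O$ is the relevant information that the two sides share at that moment. We always have $O\subseteq S$.

**Proposition 3.2 (A minimax solution).** *Let $\ell$ be a convex loss. For a function $f$ of $S$ and a value $o$ of $O$, put*

$$
\rho_o(f)=\max_{\pi\text{ reduced}}\ \sum_{z:\,z_O=o}P_{M,t(z)}(Z=z\mid O=o)\ \ell\big(z_Y,f(z_S)\big)\prod_{\text{active }j\ge j^*}\pi_j(z_{T_j}\mid z_{B_j}), \tag{2}
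$$

*where $t(z)$ is any value of $T$ that agrees with $z$. There is a function that minimizes all $\rho_o$ simultaneously. Every such function is minimax among all functions of $X$.*

Each $\rho_o$ is convex and involves only the values $f(s)$ with $s_O=o$. The law of $O$ plays no role.

Under the squared loss, we call $x\mapsto E_{M,0}[Y\mid X=x]$ the *causal predictor*. If $T=X$, it is the causal function $E[Y\mid\mathrm{do}(X=x)]$. If $T\subseteq X$, it is $E[Y\mid \mathrm{do}(T),X\setminus T]$, the surgery predictor of [23] on all covariates.

**Theorem 3.3 (Optimality of the causal predictor).** *The causal predictor is minimax under the squared loss in every model if and only if $j^*=\infty$.*

## 4 Distribution generalization

### 4.1 The criterion

**Theorem 4.1 (Complete criterion for distribution generalization).** *For every diagram that satisfies Assumption 1, the following are equivalent.*

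1. *The diagram admits generalization for all convex losses.*
2. *The diagram admits generalization for the squared loss, with responses of any finite dimension.*
3. *The critical effect is identifiable.*

*If they hold, Proposition 3.2 gives a predictor that is exactly minimax in all compatible models. If they fail, there are two models with the same strictly positive training distribution such that, under the squared loss,*

$$
\inf_f\max\{\mathcal E_{M^1}(f),\mathcal E_{M^2}(f)\}>0 .
$$

The hard implication is from 2 to 3. To prove it, we first allow the intervener to receive arbitrary extra payments that depend on the sets $W_j$. It can then be offered a bet on the critical effect, which it takes in opposite directions in two observationally equivalent models. We then show that the squared loss can imitate all such payments. For this, we attach random signs to the variables. They certify the intervener's behaviour while revealing almost nothing to the predictor.

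**Proposition 4.2 (Deciding the criterion).** *Identifiability of the critical effect can be decided in time polynomial in the size of the diagram. If it holds, the effect is a rational function of $P_M$ that is defined at all positive distributions.*

This also settles learning from data. Suppose that the criterion holds, and insert the empirical distribution of $n$ independent training points into (2). All $\rho_o$ are then estimated with uniform error $O_P(n^{-1/2})$. By (6) below, the resulting minimizer has excess worst-case risk $O_P(n^{-1/2})$. If the criterion fails, no method is consistent in both $M^1$ and $M^2$.

Under a mild condition, the counterexample has a real-valued response.

**Proposition 4.3 (Real-valued responses).** *Suppose that some covariate is joined to $Y$ by an $X$-open walk in $G_0$ that contains no node of $K_m$. Then statement 2 of Theorem 4.1 may be restricted to real-valued responses.*

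For hard interventions, it suffices that some covariate adjacent to $Y$ is not a target.

### 4.2 Examples

In Table 1, the symbol $\leftrightarrow$ denotes a hidden common cause $H$. All observed variables other than $A$ and $Y$ are covariates.

| | graph | targets | intervener sees | critical effect | generalization | causal predictor always minimax |
|---|---|---|---|---|---|---|
| 1 | $A\to D\to Y$, $D\leftrightarrow Y$ | $A$ | nothing | $P(D,Y\mid\mathrm{do}(a))$ | yes | no |
| 2 | as in 1 | $D$ | nothing | $P(Y\mid\mathrm{do}(d))$ | no | yes |
| 3 | $D\to N\to Y$, $D\leftrightarrow Y$ | $D$ | nothing | $P(Y\mid N,\mathrm{do}(d))$ | yes | yes |
| 4 | as in 3 | $D$ | $D^\circ$ | $P(D^\circ,N,Y\mid\mathrm{do}(d))$ | yes | no |
| 5 | as in 3 | $D$ | $H$ | $P(H,N,Y\mid\mathrm{do}(d))$ | no | no |
| 6 | $D\leftrightarrow Y$ | $D$ | $H$ | $P(Y)$ | yes | yes |
| 7 | $D\to N\to Y\leftarrow A$, $D\leftrightarrow N$ | $D$, then $A$ | $C_1=\emptyset$, $C_2=\{D\}$ | $P(N,Y\mid\mathrm{do}(d,a))$ | no | no |
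| 8 | as in 7 | $D$, then $A$ | $C_1=\emptyset$, $C_2=\{D,N\}$ | $P(Y\mid N,\mathrm{do}(d,a))$ | yes | no |

*Table 1: The criterion in eight diagrams.*

In row 6, generalization holds although $P_{M,\pi}(Y\mid D)$ is not identified for general $\pi$.

Row 7 shows the opposite. For every intervention, the conditional law

$$
P_{M,\pi}(y\mid d,n)=\sum_a\pi_2(a\mid d)P_M(y\mid a,n)
$$

is identified, and yet generalization fails. To see this directly, let $D$ and $N$ be independent fair bits during training. This is compatible with $P(N=1\mid\mathrm{do}(d))=w$ for both values of $d$, for any $w\in[1/4,3/4]$. Let $A\in\{-1,1\}$. If $N=0$, let $Y=A$. If $N=1$, let $Y$ be a fair sign when $A=1$ and zero otherwise. For fixed $d$, predictions $f_0,f_1$ at $N=0,1$ have the two risks

$$
(1-w)(1-f_0)^2+w(1+f_1^2)\qquad\text{and}\qquad(1-w)(1+f_0)^2+wf_1^2 .
$$

The unique minimax solution has $f_0=w/(4-4w)$, which ranges from $1/12$ to $3/4$. A little noise in $Y$ makes the training distribution positive and preserves the disagreement.

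Row 8 has more interventions than row 7. Thus a stronger intervener can make generalization possible.

## 5 Discussion and future work

For a known graph, distribution generalization requires exactly one causal effect. The effect depends on what the predictor and the intervener can see, and it suffices for all convex losses.

The results have four limits.

- As in the identification theory for causal effects, the criterion concerns all training distributions of a graph. A particular distribution may admit generalization when the criterion fails.
- State spaces are finite and mechanisms are unrestricted. Functional assumptions, such as the additive noise in [2], can make generalization possible in further diagrams.
- Outside Proposition 4.3, the counterexamples for Theorem 4.1 may use vector-valued responses, as may those for Theorem 3.3. We do not know whether dimension one always suffices.
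- Assumption 1 excludes several interveners who do not share their observations. That case is related to the value of information without perfect recall [1] and is a natural next step.

## A Proofs

### A.1 Graphical preliminaries

We use the following standard facts [4, 12, 14, 20]. Two disjoint sets outside $K$ are d-connected given $K$ if and only if a $K$-open walk joins them. Equivalently, $K$ does not separate them in the moral graph of the ancestors of the three sets. A d-separation holds if and only if the corresponding conditional independence holds for all mechanisms on finite state spaces. Moreover, d-separation has the intersection property.

The set $\partial_{G'}(B\mid K)$ d-separates $B\setminus K$ from the rest of $K$. Indeed, a connecting walk, stopped at its first visit to that rest, would be $K$-open.

We write $\partial=\partial_{G_0}$. In $G_0$, the node $T_i$ has no parents and no proper descendant in $K_i$. Hence every $K_i$-open walk from $T_i$ is directed, and

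$$
T_i\in\partial(B\mid K_i)\iff T_i\text{ is an ancestor of $B$ in }G_0. \tag{3}
$$

**Lemma A.1.** *Consider the backward pass for an arbitrary $S\subseteq X$.*

*(a) For every $i$ and every level $k>i$, we have $\partial(B_k\mid K_i)\subseteq W_i$.*

*(b) A target is active if and only if it is an ancestor of $B_\infty$ in $G_S$.*

*(c) If $S\subseteq S'$, then $G_S$ is a subgraph of $G_{S'}$. Hence the sequence (1) increases.*

*(d) An active target outside $S$ has a directed path to $B_\infty$ in $G_S$ whose second node is not a target.*

*Proof.* (a) It suffices to show $\partial(B_{j^+}\mid K_i)\subseteq\partial(B_j\mid K_i)$ for active $j>i$. Let $v$ belong to the left side. If $v\in B_{j^+}$, then $v\in B_j$.

Otherwise take a $K_i$-open walk from $v$ to $B_{j^+}\setminus K_i$. Let $c$ be the node at its last position that lies in $K_j$ and is not a collider, counting the end positions. The remainder of the walk is $K_j$-open, so $c\in W_j$. We have $c\ne T_j$, since otherwise the walk, followed backwards, would contain a directed path from $T_j$ into $K_i$. Thus $c\in B_j$, and the part of the walk up to $c$ shows that $v\in\partial(B_j\mid K_i)$.

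(b) By (3), an active $T_i$ is an ancestor of $B_{i^+}$, and thus of $B_\infty$ or of the next active target. Conversely, a directed path from $T_i$ to $B_\infty$ stays in $G_0$ until it reaches $B_k$ for some level $k>i$. Now apply (3) and (a).

(c) Use downward induction, with primes referring to $S'$. Suppose that each level $k>i$ of $S$ is a level of $S'$ with $B_k\subseteq B'_k$. Then $W_i\subseteq\partial(B'_{i^+}\mid K_i)\subseteq W'_i$ by (a).

(d) Let $k$ be the last level with $T_i\in W_k$. Then $k<\infty$ and $T_i\notin B_{k^+}$. So a nontrivial $K_k$-open walk in $G_0$ joins $T_i$ to $B_{k^+}$. It starts with an edge into a non-target and stays directed until its end or its first collider. Such a collider lies in $W_k$. By (b), either node is an ancestor of $B_\infty$. ∎

Now let $S$ be the limit of (1). By the moralization criterion, $S$ is the set of covariates adjacent to $\Gamma$. For active $j$, the set $W_j$ is a clique in that moral graph. Therefore

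$$
W_{j^*}\setminus X\subseteq\Gamma,\qquad W_{j^*}\cap X\subseteq S. \tag{4}
$$

Following a directed path until it first meets $X\cup\{Y\}$ shows that each node of $\Gamma$ is an ancestor of $B_\infty$. So $\Gamma$ contains no inactive target, and hence no $T_i$ with $i<j^*$. Finally, $B_{j^+}\cap K_j\subseteq W_j$ implies that $O\subseteq B_j$ for all levels $j\ge j^*$. It also implies $Z\cap K_{j^*}=W_{j^*}$ if $j^*<\infty$.

### A.2 Proof of Proposition 3.2

We drop $M$ from the notation. The next lemma does not use positivity.

**Lemma A.2.** *Consider the backward pass for an arbitrary $S\subseteq X$. For every active $j$ and every intervention $\pi$,*

$$
P_\pi(B_{j^+}\mid K_j)=P_0(B_{j^+}\mid W_j)\qquad P_\pi\text{-almost surely}. \tag{5}
$$

*Given functions $u_j(W_j)$ for the levels $j$, put $J_\infty=u_\infty$ and, for active $j$,*

$$
Q_j=u_j+E_0[J_{j^+}\mid W_j],\qquad J_j=\max_{t_j}Q_j .
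$$

*Any intervention that chooses maximizers of $Q_j$ at all active targets maximizes $E_\pi\sum_ju_j$. Its choices at inactive targets are arbitrary.*

Conditional laws on $P_0$-null configurations are fixed arbitrarily. These configurations are null under every intervention.

*Proof.* Let $\Delta$ be the set of ancestors of $K_j\cup B_{j^+}$ in $G_0$. By Assumption 1 and (3), it contains no $T_k$ with $k>j$. It contains $C_1,\dots,C_j$. Hence the marginal of $P_\pi$ on $\Delta$ has a density with respect to that of $P_0$ that is proportional to $\prod_{i\le j}\pi_i$. This density is a function of $K_j$, so it does not change conditional laws given $K_j$. Now d-separation in $G_0$ gives (5).

Consequently, $E_\pi[u_j+J_{j^+}]=E_\pi Q_j\le E_\pi J_j$, with equality for maximizing choices. If $j$ is the smallest level, no target is an ancestor of $B_j$, so $E_\pi J_j$ does not depend on $\pi$. Summing over the levels proves the claim. ∎

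**Step 1: some function of $S$ is minimax.** Consider pairs $(\pi,f)$ of a reduced intervention and a function of $S$. Map $f$ to the set of reduced interventions that choose maximizers in Lemma A.2, with $u_\infty=\ell(Y,f(S))$ and all other $u_j=0$. Map $\pi$ to the set of functions of $S$ that minimize $R(\pi,\cdot)$. Both correspondences have nonempty convex values and closed graphs. Kakutani's theorem gives a fixed point $(\pi,f)$.

By Lemma A.2, $\pi$ is a best response among all interventions. The law $P_\pi$ factorizes over $G_S$, so $Y$ and $X$ are independent given $S$. Hence $f$ is a best response among all functions of $X$. The pair is therefore a saddle point, and $f$ is minimax.

**Step 2: $P_\pi(B_{j^*}\mid O)$ is the same for all reduced $\pi$.** Write $B=B_{j^*}$. Add to $G_S$ a new root $I_i\to T_i$ for each $i<j^*$, and let $I$ be the set of these roots. None of these targets or their parents lies in $\Gamma$. By (4), $S$ d-separates $I$ from $B\setminus O$.

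By (5), the law of $B_\infty$ given $(B,I)$ is obtained by composing fixed kernels with the $\pi_j$ for $j\ge j^*$. It does not depend on $I$, whatever the mechanisms. So $B$ d-separates $I$ from $S\setminus O$.

By the intersection property, $O$ d-separates $I$ from $B\setminus O$. Letting $I$ select between two reduced interventions proves the claim, since the $\pi_j$ with $j\ge j^*$ do not affect $B$.

**Step 3: the worst-case risk.** For reduced $\pi$, Step 2, (5) and the chain rule give

$$
P_\pi(z\mid o)=P_0(z_B\mid o)\prod_{\text{active }j\ge j^*}\pi_j(z_{T_j}\mid z_{B_j})\,P_0(z_{B_{j^+}}\mid z_{W_j}).
$$

Applying this to the hard intervention $t(z)$ shows that the product of the $P_0$-factors is $P_{t(z)}(z\mid o)$. The law of $O$ depends only on the $\pi_j$ with $j<j^*$. The other active components can be optimized separately for each $o$, because $O\subseteq B_j$. Lemma A.2 now gives, for every function $f$ of $S$,

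$$
\sup_\pi R(\pi,f)=\max_{\pi\text{ reduced}}\sum_oP_\pi(o)\,\rho_o(f). \tag{6}
$$

The $\rho_o$ are continuous and depend on disjoint sets of values of $f$, so they have a common minimizer. Any common minimizer minimizes (6), and is minimax by Step 1. ∎

### A.3 Games with bonuses

A *game* consists of two models $M^1,M^2$ with common state spaces and the same training distribution, a map $\varphi$ from the states of $Y$ to a Euclidean space, and a function $U$ of the nodes, called the *bonus*. For $\theta\in\{1,2\}$, the payoff to the intervener is

$$
R^\theta(\pi,f)=E_{M^\theta,\pi}\big[\|\varphi(Y)-f(X)\|^2+U\big].
$$

Predictions may be restricted to the convex hull of the range of $\varphi$, since projection lowers the loss. Define $\mathcal E^\theta$ as before. The *gap* of the game is $\inf_f\max_\theta\mathcal E^\theta(f)$.

For any $S\subseteq X$, an *$S$-bonus* has the form $\sum_{\text{levels }j}u_j(W_j)$, with levels and sets from the backward pass for $S$. A *rule* is a condition on some $W_j$, enforced by a negative bonus when it fails.

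**Extensions.** We extend games by giving nodes new coordinates. The old coordinates of non-targets are generated from old coordinates as before. We use the following conventions.

- A new coordinate of $T_j$ is chosen by the intervener. Its natural value is independent uniform noise.
- A new coordinate of $T_j^\circ$ is also present at $T_j$, where no mechanism or bonus reads it.
- The interventions that we construct draw all unspecified coordinates independently and uniformly.

After each construction, we let the mechanisms replace every new coordinate by a uniform value, independently with a small probability $\eta$. This makes the training distributions positive. They remain equal, because the arguments for their equality below are unaffected. All payoffs change by $O(\eta)$ uniformly. We will not mention this step again.

An extension *$\varepsilon$-simulates* a game if there are a constant $c$ and maps $f\mapsto f'$ and $g'\mapsto g$ between old and new predictors, none depending on $\theta$, such that

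$$
\sup_{\pi'}R'^\theta(\pi',f')\le\sup_\pi R^\theta(\pi,f)+c+\varepsilon, \tag{7}
$$

$$
\sup_{\pi'}R'^\theta(\pi',g')\ge\sup_\pi R^\theta(\pi,g)+c-\varepsilon. \tag{8}
$$

Together these give

$$
\mathcal E'^\theta(g')\ge\mathcal E^\theta(g)-2\varepsilon. \tag{9}
$$

In particular, the gap decreases by at most $2\varepsilon$.

**Wires.** A *wire* along a walk $(v_0,\dots,v_n)$, $n\ge1$, adds one sign in $\{-1,1\}$ for each position. A *source*, meaning a position into which no adjacent edge of the walk points, receives a fresh uniform sign. Every other position receives the product of the signs at the adjacent positions that point into it. At a target, this is only a prescription, and the intervener need not follow it.

If there are $r$ colliders, there are $r+1$ sources, with signs $\phi_0,\dots,\phi_r$. The colliders carry $\phi_{i-1}\phi_i$. Let $\mu$ be the sign at the start, $\xi$ the sign at the end, and $\kappa$ the product of the collider signs. Then

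$$
\xi=\mu\kappa, \tag{10}
$$

whatever the source signs are. For uniform sources, $\mu$ and the collider signs are independent and uniform.

The wire is *cut* if the head of its first edge uses a fresh uniform sign in place of the sign at the tail. Then $\mu$, the collider signs and $\xi$ are independent and uniform. The head is $v_0$ or a child of $v_0$. Thus the decision to cut may depend on the old value of $v_0$.

**Lemma A.3.** *Extend a game by wires with independent noise along walks in some $G_S$. Let each wire be cut according to the old value of its starting node and a private coin.*

*(a) Under any intervention, the law of the old coordinates is a mixture of laws $P_{M^\theta,\pi}$.*

*(b) The two training distributions remain equal.*

*(c) Under the uniform intervention, the new coordinates of the covariates are independent of all old variables, given the old covariates.*

*Proof.* Suppose that the first edge points from a non-target $v_0$ to a non-target $v_1$. The sign at $v_0$ and the sign used by $v_1$ are equal and uniform if the wire is intact. They are independent and uniform if it is cut. We may therefore treat the sign used by $v_1$ as fresh noise, and generate the sign at $v_0$ from it, further noise and the old value of $v_0$. If the first edge points into $v_0$, the sign at $v_0$ feeds no other sign.

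In this representation, each new coordinate of a non-target $v$ is a function of fresh noise, the old value of $v$, and the values of targets that are ancestors of $v$. Condition on the noise and on the intervener's randomization. By Assumption 1 and induction on $j$, the extended value of $C_j$ is a function of its old value. This proves (a).

During training and under the uniform intervention, all signs at targets are uniform noise. The same representation then applies to wires that start at targets. So every new coordinate is a function of noise and the old value of its own node, and this function is the same in both models. This proves (b) and (c). ∎

### A.4 Removing bonuses

**Lemma A.4 (Moving a bonus to the next level).** *Consider a game with an $S$-bonus, for any $S\subseteq X$, and let $j$ be active. For every $\varepsilon>0$, the game is $\varepsilon$-simulated by one in which $u_j(W_j)$ is replaced by a function of the extended $B_{j^+}$.*

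*Proof.* After adding a constant, we have $u_j\ge0$. Fix a small $\delta>0$. For each $v\in W_j$ and each old state $a$ of $v$, define a function $e_{v,a}$ of the extended $B_{j^+}$ as follows.

- If $v\in B_{j^+}$, give $v$ a fresh sign $\mu_{v,a}$. Put $\kappa_{v,a}=1$ and $e_{v,a}=\mu_{v,a}1\{v_{\rm old}=a\}$.
- Otherwise, lay a wire along a $K_j$-open walk in $G_0$ from $v$ to $B_{j^+}\setminus K_j$. It is intact exactly when $v_{\rm old}=a$ and a private coin with success probability $\delta$ succeeds. Let $\mu_{v,a},\kappa_{v,a},\xi_{v,a}$ be its signs, and put $e_{v,a}=\xi_{v,a}/\delta$.

Replace $u_j$ by

$$
u'=\sum_{w}u_j(w)\prod_{v\in W_j}e_{v,w_v},
$$

where $w$ ranges over the old states of $W_j$.

Of each wire, $K_j$ contains only the start and the colliders. Under the uniform intervention, the wires are independent given the old variables, and these visible signs are independent of the coins. Given the old variables and the visible signs, the $e_{v,a}$ are therefore independent with means $1\{v_{\rm old}=a\}\mu_{v,a}\kappa_{v,a}$. Hence

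$$
E[u'\mid K_j]=u_j(W_j)\prod_{v\in W_j}\mu_{v,v_{\rm old}}\,\kappa_{v,v_{\rm old}}\le u_j(W_j), \tag{11}
$$

where we condition on extended values. By (5) for the extended model, (11) holds under every intervention. Together with Lemma A.3(a), this gives (7) with $f'=f$ and $c=0$.

For (8), lift an old intervention $\pi$ as follows. Use $\pi$ for the old coordinates, and set every $\mu_{T_j,a}$ equal to

$$
\chi=\prod_{v\in B_j}\mu_{v,v_{\rm old}}\,\kappa_{v,v_{\rm old}} .
$$

All these factors are visible in $C_j$. The walk from $T_j$ has no colliders, so equality holds in (11).

It remains to bound what the predictor learns. Consider the experiment in which all private coins fail. It differs from the actual one by $O(\delta)$ in total variation. In this experiment all wires are cut, so $\chi$ is not passed on. The other new coordinates have a fixed law and are independent of the old variables. There are two cases.

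- If $B_j\subseteq X$, then $\chi$ is a function of those coordinates and the old covariates.
- If some $v\in B_j$ is not a covariate, then $\mu_{v,v_{\rm old}}$ is a uniform sign that reaches the covariates only through $\chi$. So $\chi$ is uniform given all old variables and all other new coordinates of the covariates.

In both cases, the new coordinates of the covariates are drawn from a kernel that depends only on the old covariates, and not on $\theta$ or $\pi$. Let $g$ be the average of $g'$ under this kernel. The loss is bounded independently of $\delta$. Jensen's inequality thus gives (8) with error $O(\delta)$. ∎

**Lemma A.5 (Turning a bonus into prediction error).** *Let $S\subseteq X$ be arbitrary and $S'=\partial_{G_S}(\{Y\}\mid X)$. For every $\varepsilon>0$, a game with bonus $u(S',Y)$ is $\varepsilon$-simulated by a game with an $S$-bonus. A game with bonus $u(Y)$ is $\varepsilon$-simulated by a game without a bonus.*

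*Proof.* Assume $u\ge0$. For the second statement, give $Y$ a fresh sign $\xi_*$ and append the component $\xi_*\sqrt{u(Y)}$ to $\varphi$. Predicting zero for it costs exactly $u(Y)$. No prediction does better against interventions that ignore $\xi_*$. This gives (7) and (8).

For the first statement, consider each old state $s$ of $S'$ and each $v\in S'$. Lay a wire along an $X$-open walk in $G_S$ from $v$ to $Y$. Let it be intact exactly when $v_{\rm old}=s_v$. Let $\xi_s$ be the product over $v\in S'$ of the end signs, and let $\xi_*$ be a fresh sign at $Y$. For $\Lambda>\max u$, append to $\varphi$ the components

$$
\xi_s\sqrt{\Lambda-u(s,Y)}\quad\text{for all }s,\qquad\text{and}\qquad\xi_*\Big(\sum_su(s,Y)\Big)^{1/2}.
$$

At each position of a wire that is a target and not a source, impose the product prescription as a rule, unless the position is the head of a cut edge. This is a condition on the corresponding $W_j$. Each violation costs $4\Lambda$, and these penalties form the new bonus.

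Let $s_0$ be the realized old state of $S'$, and let $L$ be the number of such states. The squares of the appended components, except the one indexed by $s_0$, sum to

$$
c+u(s_0,Y),\qquad c=(L-1)\Lambda. \tag{12}
$$

For (7), let $f'$ use $f$ for the old components. For the component $s_0$, let it predict $\sqrt\Lambda$ times the product of the starting and collider signs of the wires indexed by $s_0$. Let it predict zero elsewhere. If all rules hold, the predicted sign is correct by (10), and this component has loss at most $(\max u)^2/\Lambda$. Otherwise its loss is at most $4\Lambda$, which the penalty offsets. Now (12) and Lemma A.3(a) give (7).

For (8), lift $\pi$ by following all prescriptions. The new coordinates of the covariates are then uniform and independent of the old variables. Let $g$ be the average of the old components of $g'$ over these coordinates. For $s\ne s_0$, some wire indexed by $s$ is cut. So $\xi_s$ has mean zero given the old variables and the extended covariates, and so does $\xi_*$. The appended components therefore cost at least the expectation of (12). Jensen's inequality for the old components gives (8). Finally, take $\Lambda$ large. ∎

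**Corollary A.6.** *Let $S$ be the limit of (1). For every $\varepsilon>0$, a game with an $S$-bonus is $\varepsilon$-simulated by a game with no bonus and injective $\varphi$.*

*Proof.* Repeated use of Lemma A.4 turns an $S_r$-bonus into a function of $(S_r,Y)$. Lemma A.5 turns this into an $S_{r-1}$-bonus, or removes it if $r=0$. There are finitely many steps, and their errors add up. Lastly, append to $\varphi$ a small multiple of the indicator vector of the state of $Y$. This changes all payoffs by an arbitrarily small amount. ∎

In the resulting game, we identify $Y$ with $\varphi(Y)$. The payoff is then the ordinary squared-loss risk.

### A.5 A counterexample with bonuses

**Lemma A.7.** *If the critical effect is not identifiable, there is a game with an $S$-bonus and a positive gap.*

*Proof.* Choose $M^1,M^2$ with the same training distribution, and a value $t$, such that the laws $P^\theta=P_{M^\theta,t}$ differ in the conditional law of $Z$ given $O$. Pad the hidden state spaces so that they agree. If $Z$ contains a hidden node, take models in which all nodes are independent with positive laws, and which differ only at that node. Write $B=B_{j^*}$. All configurations below agree with $t$.

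**Step 1: two cases.** A configuration of the non-hidden nodes whose natural values equal $t$ has the same probability under $P^\theta$ as during training. In particular, $P^\theta(x)>0$ for all $x$. We claim that one of the following holds.

- **(A)** $P^1(B=b\mid X=x)\ne P^2(B=b\mid X=x)$ for some $b,x$.
- **(B)** For some $b$ of positive probability in both models and some $z$, the numbers $p_\theta=P^\theta(Z=z\mid B=b)$ satisfy $p_1>p_2$.

Suppose that both fail. Then $B$ has the same support in the two models, and the laws of $Z$ given $B$ agree. By (4), $B$ is independent of $X$ given $S$, so the laws of $B$ given $S$ agree too.

Fix $o$, and extend it to a value $b_0$ of $B$ whose natural values equal $t$. Then $P^\theta(b_0,s)>0$ for all $s$ with $s_O=o$. As a function of such $s$,

$$
P^\theta(s\mid o)\propto P^\theta(s\mid b_0)/P^\theta(b_0\mid s).
$$

So the two models agree on the law of $S$ given $O$, hence on that of $B$ given $O$, and hence on that of $Z$ given $O$. This is a contradiction.

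**Step 2: how the gap is obtained.** We always impose the rules that the old coordinates of the active targets equal $t$. We will specify reduced interventions $\pi^\theta$ that obey all rules and set the old coordinates of all targets to $t$. Put

$$
f^\theta=E_{M^\theta,\pi^\theta}[\varphi\mid S],
$$

extended to null configurations within the convex hull of the range of $\varphi$. It is also the conditional mean given $X$. If $\pi^\theta$ is a best response to $f^\theta$, then for every $f$,

$$
\mathcal E^\theta(f)\ge E_{M^\theta,\pi^\theta}\|f-f^\theta\|^2 .
$$

The gap is then positive as soon as $f^1$ and $f^2$ differ at a point that has positive probability in both models.

By Lemma A.2, some best response to $f^\theta$ is deterministic at the active targets and agrees with $\pi^\theta$ at the inactive ones. There are finitely many such candidates. We choose the penalties for the rules last, so large that the best candidate obeys all rules almost surely. It thus suffices to compare $\pi^\theta$ with the candidates that obey the rules.

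If $j^*=\infty$, then $Z=B=S\cup\{Y\}$ and (A) holds. Let $\varphi$ be the indicator of a state of $Y$ whose conditional probabilities differ. There is nothing left for the intervener to choose, so the gap is positive. From now on, let $j^*<\infty$ and write $T^*=T_{j^*}$.

**Step 3: a wire from $T^*$ to $Y$.** Add an auxiliary root $I\to T^*$. Since $W_{j^*}$ meets $\Gamma$, there is an $X$-open walk from $I$ to $Y$ that visits $I$ only at its start. Lay a wire along it, omit the position $I$, and let $\varphi$ be the end sign.

Let $\beta$ be the sign at position 1, which belongs to $T^*$. If $T^*\in X$, this position is a collider, and we let $\nu$ be the sign at position 2. Otherwise put $\nu=1$. In the first case, $\nu$ is passed along a directed path within $\Gamma$ to a parent of $T^*$. This path contains no target, since $\Gamma$ contains no $T_i$ with $i<j^*$. So $\nu$ is then uniform noise that the intervener cannot influence.

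Impose the product prescriptions as rules at all target positions, except at sources and at position 1. Put $\sigma=\beta\nu$, which is a function of the extended $W_{j^*}$. When the rules hold, (10) gives

$$
\varphi=\sigma\kappa, \tag{13}
$$

and $\kappa$ is a function of the extended covariates.

**Step 4: case (A).** Add the rule that $\sigma=-1$ exactly when $B_{\rm old}=b$. Let $\pi^\theta$ obey the rules and draw all other coordinates uniformly. The collider signs are then uniform and independent of the old variables. Hence

$$
f^\theta=\kappa\,\big(1-2P^\theta(B=b\mid X_{\rm old})\big).
$$

By (13), the loss of $f^\theta$ is the same function of the old variables for all candidates that obey the rules. So $\pi^\theta$ is a best response. The two predictors differ where $X_{\rm old}=x$, and the gap is positive.

**Step 5: case (B).** Here we offer the intervener a bet on the event $Z=z$.

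Give each of the $k$ non-targets $v\in Z\setminus B$ a *flag*, equal to $1\{v_{\rm old}=z_v\}$ times a private fair coin in $\{0,1\}$. If $v\notin B_\infty$, then $v\in B_j$ for some active $j>j^*$. In that case, copy the flag along a directed path $v\to T_j\to\dots\to B_\infty$. Copying at targets is enforced by rules. Let $F$ be $2^k$ times the product of the flags as they arrive in $B_\infty$. No mechanism reads a flag at a hidden node, so the training distributions remain equal.

If $T^*\in X$, then $T^*\in S$ by (4), and we put $\beta'=\beta$. Otherwise, copy $\beta$ along the path of Lemma A.1(d). Its second node first multiplies $\beta$ by a private fair coin in $\{0,2\}$. Let $\beta'$ be the value that arrives in $B_\infty$.

Let $\Omega=\{B_{\rm old}=b,\ \nu=1\}$. Add the rule that $\beta=\nu$ outside $\Omega$. Fix $p\in(p_2,p_1)$ and add the $S$-bonus

$$
\Lambda\,(\beta'F-\beta p).
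$$

Consider a candidate that obeys the rules. The old variables have law $P^\theta$. No flag or coin is visible in $K_{j^*}$, because $Z\cap K_{j^*}=W_{j^*}$. By (5), the old value of $Z$ is independent of the old value of $K_{j^*}$ given that of $B$. Outside $\Omega$, all such candidates choose the same $\beta$. The expected bonus is therefore a constant plus

$$
\Lambda\,(p_\theta-p)\,E[\beta 1_\Omega].
$$

The loss is at most 4. For large $\Lambda$, the best candidate thus chooses $\beta=1$ on $\Omega$ in model 1, and $\beta=-1$ on $\Omega$ in model 2. Let $\pi^\theta$ make this choice, obey the rules, and draw all other coordinates uniformly.

Under $\pi^\theta$, the collider signs other than $\beta$ are independent and uniform given the old variables, the coins and $\nu$. By (13), $f^\theta=\kappa h^\theta$, where $h^\theta$ depends only on the old covariates and on those flags and copies of $\beta$ that the predictor sees, including $\beta$ itself if $T^*\in X$. The loss is $(\sigma-h^\theta)^2$. It is the same function of the old variables, the coins and $\nu$ for all candidates that obey the rules and bet like $\pi^\theta$. Hence $\pi^\theta$ is a best response.

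In model 1 we have $\sigma=1$, so $h^1=1$. In model 2 we have $\sigma=-1$ on $\Omega$. Choose $x$ with $P^2(b,x)>0$. Extend it by the values that result when all coins are zero and all collider signs are $-1$, and fix unread coordinates arbitrarily. This point has positive probability in model 1. In model 2 it has positive probability jointly with $\Omega$. Thus $h^2<1$ there, and the gap is positive. ∎

### A.6 Proof of Theorem 4.1

If the critical effect is identifiable, then (2) is determined by the training distribution. Proposition 3.2 gives a predictor that is minimax in all compatible models. So statement 3 implies statement 1, which implies statement 2.

If the critical effect is not identifiable, Lemma A.7 gives a game with a positive gap. By Corollary A.6 and (9), the same holds for a game with no bonus and injective $\varphi$. Its two models have the same positive training distribution and no common $\varepsilon$-minimax predictor for small $\varepsilon$. So statement 2 fails. ∎

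### A.7 Proof of Theorem 3.3

If $j^*=\infty$, then $O=S$. Step 2 of Appendix A.2 gives $\rho_s(f)=E_0[\ell(Y,f(s))\mid S=s]$. Under the squared loss, its minimizer is $E_0[Y\mid S]=E_0[Y\mid X]$. This is minimax by Proposition 3.2.

Let $j^*<\infty$. Take $M^1=M^2$ with one-point state spaces, add the wire from Step 3 of Lemma A.7, and impose the rule $\sigma=1$. For large penalties, the predictor $\kappa$ has worst-case payoff zero. Under the uniform intervention, negating the signs at all non-colliders preserves the law, fixes the covariates and negates $\varphi$. The causal predictor is therefore zero, and its worst-case payoff is one.

Now remove the bonus by Corollary A.6. By Lemma A.3(c), the old components of the causal predictor are unchanged by each extension. Each map $g'\mapsto g$ averages the old components, so it sends the new causal predictor to the old one. By (9), the causal predictor of the final model has positive excess worst-case risk. ∎

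### A.8 Proof of Proposition 4.2

The sets $Z$ and $O$ are found by polynomially many reachability computations. If $Z$ contains a hidden node, the answer is negative.

Otherwise we use the following result of Shpitser and Pearl [21], for which [8] supplies a completeness proof under positivity. For disjoint sets of observed nodes, a polynomial-time algorithm decides whether $P(z\mid o,\mathrm{do}(t))$ is identifiable. If it is, the algorithm returns a formula built from the training distribution by sums, products and quotients. If it is not, two finite models with the same positive training distribution disagree on it.

Assigned values are constant under $P_{M,t}$ and can be dropped from $Z$ and $O$. It remains to treat natural values. For each $T_j^\circ\in Z$, add to $G$ an observed, childless twin of $T_j$. Give it the parents of $T_j$ and a new hidden parent shared with $T_j$. Replace $T_j^\circ$ by its twin in the effect. We show that this does not change identifiability.

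Given a model on $G$, let the new hidden parent carry the randomness of the mechanism of $T_j$. Let the twin equal the natural value with probability $1/2$, and a uniform value otherwise. The new training distribution is positive and is a linear function of $P_M$. The new effect is the critical effect passed through a known invertible channel. Any formula for it thus gives one for the critical effect.

Conversely, given two models that disagree on the new effect, merge each twin with its target into one variable whose children ignore the twin coordinate. This gives two models on $G$ with the same positive training distribution and different critical effects. ∎

### A.9 Proof of Proposition 4.3

Take a game without a bonus, with a positive gap and with $\varphi=(\varphi_1,\dots,\varphi_d)$. Lay $d$ independent wires along the given walk, and let $\xi_1,\dots,\xi_d$ be their end signs. Put $\varphi'=\sum_k\xi_k\varphi_k$.

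The intervener neither sees nor sets any sign of these wires. The signs are therefore independent of the old variables under every intervention. By (10), the extended covariates determine the $\xi_k$. Orthonormality gives (7) for $f'=\sum_k\xi_kf_k$. Bessel's inequality gives (8) for $g_k(x)=E[\xi_k\,g'(x,\cdot)]$, where the expectation is over the new coordinates. So the gap remains positive.

A sufficiently small perturbation makes the real-valued map $\varphi'$ injective and keeps the gap positive. ∎
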